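\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{Continuous Policy and Value Iteration in Incomplete Factor Models:\\ Global Existence and Convergence for Risk Aversion above One}
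\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous policy-value iteration of Feng, Shao and Wang, with its Langevin noise, for infinite-horizon consumption and investment with power utility and risk aversion $\gamma>1$. The market is an incomplete model with any number of non-explosive factors and smooth, pointwise nondegenerate coefficients. We impose no growth, ergodicity, small-gain or large-discount condition. The iteration starts from any smooth policy with finite value and, if there is noise, a bounded consumption rate. We prove that it has a global solution, in the weak probabilistic sense, at every bounded temperature. If the temperature tends to zero, at any speed, values and policies converge to the optimal ones in time average. The last iterate converges if there is no noise, or if the temperature is also integrable and the optimal strategy satisfies a moment condition. Convergence is exponential under uniform bounds and exponential cooling, but no faster than a power in an uncorrelated Heston model. The main tool is an interior gradient estimate, in every dimension, for a parabolic equation with a quadratic memory term.
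\end{abstract}

\noindent\textbf{Keywords.} Hamilton-Jacobi-Bellman equation; Policy iteration; Langevin dynamics; Incomplete markets; Optimal consumption; Interior regularity.

\section{Introduction}

Classical policy iteration solves a linear equation for the value of a policy before each improvement. \citet{FW} and \citet{FSW} remove this inner step. The policy follows a Langevin dynamics driven by the gradient of the Hamiltonian, and the value is updated at the same time. \citet{FSW} obtain exponential contraction under Lipschitz bounds and a small-gain inequality, which they examine for linear-quadratic models. Their main application is optimal consumption and investment in an incomplete market with several factors, where the Hamilton-Jacobi-Bellman (HJB) equation has no closed-form solution. They report convergence numerically, but their conditions are not verified there, and the iteration is not shown to have a solution.

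Three features make this problem difficult. The portfolio is unbounded, is driven by the gradient of the value, and enters the value equation quadratically, so the coupled system could blow up. The noise destroys the monotonicity of the value. Finally, the coefficients of standard models are unbounded or degenerate at the edge of the state space, where there is no boundary condition.

We treat every factor model with smooth, pointwise nondegenerate coefficients and a non-explosive factor, for risk aversion $\gamma>1$. The initial policy is smooth and has finite value. If there is noise, its consumption rate is bounded. Our results are as follows.
\begin{enumerate}[(i)]
\item At every bounded temperature the iteration has a global solution. It is a limit in law of schemes on bounded domains, and satisfies a natural growth bound (Theorem \ref{thm:exist}).
\item If the temperature tends to zero, every solution with this growth bound converges in time average to the value function and the optimal feedback. Without noise, the constructed solution converges monotonically (Theorem \ref{thm:conv}).
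\item The time-integrated error has an explicit bound in terms of moments of the optimal strategy. If these are locally bounded, the last iterate converges under integrable cooling. Under uniform bounds and exponential cooling it converges exponentially (Theorem \ref{thm:rate}).
\item Exponential convergence fails in general. In a Heston model with zero correlation, the noiseless error is bounded below by a power of the iteration time (Proposition \ref{prop:heston}).
\end{enumerate}
Results (i) and (ii) cover both markets simulated by \citet{FSW}, with their initial policies and cooling schedules.

The proofs use the time integral $z$ of the value iterates. It satisfies an identity that compares the iteration with an arbitrary action. This is the regret computation for online gradient descent \citep{Zin}, applied state by state as in \citet{EKM}. The identity bounds $z$, and it is also a parabolic equation for $z$ whose source is quadratic in the whole history of $\nabla z$. Integration in time is a known device for quadratic reaction-diffusion systems \citep{FMT}. Here the memory term prevents a direct use of H\"older estimates. Our main new step, Proposition \ref{prop:int}, uses the fact that the memory only accumulates and has a bounded potential. There is therefore a range of scales on which it is negligible at all times simultaneously. An induction on the level of $z$ then bounds the gradient.

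Existing convergence results that we know of concern different schemes or more restrictive models. \citet{KSS} treat policy iteration for drift control on a finite horizon. \citet{WZ} allow coefficients of linear growth on an infinite horizon, with compact actions, uniform ellipticity and a large discount rate. \citet{HKJ} treat constrained portfolios with Ornstein--Uhlenbeck factors, and \citet{BCRW} construct gradient flows for finite-horizon drift control. These analyses evaluate each policy exactly. For the consumption problem itself, \citet{HS}, \citet{GW} and \citet{GHH} solve the HJB equation by sub- and supersolutions, and the last paper gives a convergent numerical scheme for one factor. Our preliminary Lemma \ref{lem:value} combines that method with the perturbation argument of \citet{HHJ}, and we claim no novelty for it.

We do not prove uniqueness of the iteration on the whole state space, or convergence of the noisy last iterate without a moment condition. We do not treat $\gamma<1$, where the noise can drive the consumption rate to zero.

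Section \ref{sec:model} introduces the problem and the iteration. Section \ref{sec:exist} proves global existence, Section \ref{sec:conv} proves convergence, and Section \ref{sec:ex} contains the examples.

\section{Infinite Horizon Consumption and Investment Problem}\label{sec:model}

Let $E\subset\R^k$ be open and connected. The factor $Y\in E$ and the excess returns $R\in\R^n$ follow
\[
dY_t=b(Y_t)dt+a(Y_t)dW_t,\qquad dR_t=\mu(Y_t)dt+\sigma(Y_t)dZ_t,
\]
where $W$ and $Z$ are correlated Brownian motions. The safe rate is $r(Y_t)$. We write
\[
d\langle Y\rangle=A(Y)dt,\qquad d\langle R\rangle=\Sigma(Y)dt,\qquad d\langle R,Y\rangle=\Upsilon(Y)dt .
\]
A strategy $u=(\pi,\ell)$ consists of portfolio weights and a consumption-wealth ratio. It is admissible if it is progressively measurable, $\ell\ge0$, and $\int_0^t(|\pi_s|^2+\ell_s)ds<\infty$ for all $t$. Its wealth solves $dX_t/X_t=(r-\ell_t)dt+\pi_t^\top dR_t$ with $X_0=1$. Put
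\[
\theta=\gamma-1,\qquad \Xi_t=e^{-\beta t}X_t^{-\theta},\qquad
J(y;u)=\E_y\int_0^\infty\Xi_t\ell_t^{-\theta}dt,\qquad h^*(y)=\inf_uJ(y;u).
\]
The maximal expected utility from wealth $x$ is $V(x,y)=-x^{-\theta}h^*(y)/\theta$, so a smaller $J$ is better. A function $u(y)$ is identified with the feedback strategy $u(Y_t)$.

We fix an initial policy $u_0=(\pi_0,\ell_0)$ and a temperature $\lambda(\tau)$, where $\tau$ is the iteration time.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $\gamma>1$ and $\beta\in\R$. All coefficients are smooth on $E$, the matrices $A$ and $\Sigma$ are positive definite at each point, and $Y$ does not leave $E$ in finite time.
\item $u_0$ is smooth, $\ell_0>0$, and $h^0(y):=J(y;u_0)$ is finite for some $y$.
\item $\lambda$ is Borel and $0\le\lambda\le\lambda_*<\infty$. If $\lambda\not\equiv0$, then $\ell_0$ is bounded.
\end{enumerate}
\end{assumption}

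This assumption is in force throughout. Let $E_j$ be bounded smooth domains with $\overline E_j\subset E_{j+1}$ and union $E$. For $u\in\R^n\times(0,\infty)$ define
\begin{align*}
\cL\phi&=\tfrac12\mathrm{Tr}(AD^2\phi)+b^\top\nabla\phi,\\
\cL^u\phi&=\cL\phi-\theta\pi^\top\Upsilon\nabla\phi-\Big[\beta+\theta\big(r+\pi^\top\mu-\ell-\tfrac\gamma2\pi^\top\Sigma\pi\big)\Big]\phi,\\
\bH(u;\phi)&=\cL^u\phi+\ell^{-\theta}.
\end{align*}
By It\^o's formula, $\Xi_t\phi(Y_t)-\int_0^t\Xi_s\cL^{u_s}\phi(Y_s)ds$ is a local martingale. The HJB equation is
\begin{equation}\label{eq:HJB}
\inf_u\bH(u;h)=\cL h-(\beta+\theta r)h-\frac{\theta}{2\gamma h}\big|\Sigma^{-1/2}(h\mu+\Upsilon\nabla h)\big|^2+\gamma h^{\theta/\gamma}=0 .
\end{equation}

Let $X^0$ and $\Xi^0$ belong to $u_0$. Harnack's inequality and Schauder estimates, applied to the costs accumulated before time $j$ and the exit from $E_j$, show that $h^0$ is finite, smooth and positive, with $\bH(u_0;h^0)=0$. By the strong Markov property, for bounded stopping times $T_j\to\infty$,
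\begin{equation}\label{eq:tv}
\E\big[\Xi^0_{T_j}h^0(Y_{T_j})\big]=\E\int_{T_j}^\infty\Xi^0_t\ell_0^{-\theta}(Y_t)dt\longrightarrow0 .
\end{equation}

For an admissible $u$ and $\eps\in(0,1)$, let $u^\eps$ manage the fraction $1-\eps$ of initial wealth by $u$ and the rest by $u_0$. Wealth and consumption add up, and $u^\eps_t$ is a convex combination of $u_t$ and $u_0(Y_t)$. Hence
\begin{equation}\label{eq:mix}
\begin{gathered}
\Xi^\eps\le\eps^{-\theta}\Xi^0,\qquad \Xi^\eps\le(1-\eps)^{-\theta}\Xi,\\
\Xi^\eps(\ell^\eps)^{-\theta}\le(1-\eps)^{-\theta}\Xi\ell^{-\theta},\qquad |u^\eps-u_0|\le|u-u_0| .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:value}
The function $h^*$ is a smooth positive solution of \eqref{eq:HJB}. The feedback $u^*=(\pi^*,\ell^*)$ given by
\[
\pi^*=(\gamma\Sigma)^{-1}\big(\mu+\Upsilon\nabla h^*/h^*\big),\qquad \ell^*=(h^*)^{-1/\gamma}
\]
is optimal.
\end{lemma}

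\begin{proof}
Take a ball with center $y_0$, radius $\varrho$ and closure in $E$, and put $f=(\varrho^2-|y-y_0|^2)^+$. For $\psi=\eps f^{2\gamma}$, the left side of \eqref{eq:HJB} is at least $(\gamma\eps^{\theta/\gamma}-C\eps)f^{2\gamma-2}$ in the ball. Thus, for small $\eps$, we have $\psi\le h^0$ and $\bH(u;\psi)\ge0$ for all $u$. Since $\bH(u;\cdot)$ is affine, a convex combination of such functions over a locally finite cover of $E$ is a subsolution $\underline h$ with $0<\underline h\le h^0$. Also, $h^0$ is a supersolution.

A semilinear elliptic equation with at most quadratic gradient growth on a bounded smooth domain has a solution between ordered sub- and supersolutions \citep{AC}. Bounded solutions satisfy interior $C^{1,\alpha}$ estimates \citep[Chapter 4]{LU}. Solving on $E_j$ with boundary value $h^0$ and passing to a subsequence gives a smooth solution $\bar h$ on $E$ with $0<\bar h\le h^0$.

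Under the feedback $\bar u$ defined by $\bar h$, the process $\Xi_t\bar h(Y_t)+\int_0^t\Xi_s\ell_s^{-\theta}ds$ is a nonnegative local martingale, so $J(y;\bar u)\le\bar h(y)$. Under any $u^\eps$ it is a local submartingale. Along a localizing sequence, \eqref{eq:mix} gives
\[
\bar h(y)\le(1-\eps)^{-\theta}J(y;u)+\eps^{-\theta}\E\big[\Xi^0_{T_j}h^0(Y_{T_j})\big].
\]
Use \eqref{eq:tv} and let $\eps\to0$. Then $\bar h=h^*$ and $\bar u$ is optimal.
\end{proof}

We now state the iteration of \citet[Section 4.2]{FSW} at unit wealth, with $v^\tau=-h^\tau/\theta$. Let $B$ be a Brownian motion in $\R^{n+1}$, independent of the market and common to all states $y$. Put
\[
N_\tau=(N^\pi_\tau,N^\ell_\tau)=\int_0^\tau\sqrt{2\lambda(s)}\,dB_s,\qquad \Lambda(\tau)=\int_0^\tau\lambda(s)ds,
\]
and
\[
F(u;h)=-\theta^{-1}\nabla_u\bH(u;h)=\big(\Upsilon\nabla h+h\mu-\gamma h\Sigma\pi,\ \ \ell^{-\gamma}-h\big).
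\]
Starting from $(u_0,h^0)$, the iteration is
\begin{equation}\label{eq:iter}
du_\tau(y)=F(u_\tau;h^\tau)(y)\,d\tau+dN_\tau,\qquad \partial_\tau h^\tau(y)=\bH(u_\tau;h^\tau)(y).
\end{equation}
We set $(u_\tau,h^\tau)=(u_0,h^0)$ for $\tau<0$, so that the second equation holds for all real $\tau$. For $\tau\ge0$ we write
\[
z(\tau,y)=\int_0^\tau h^s(y)\,ds .
\]

\begin{definition}
A \emph{solution} is a filtered probability space with a Brownian motion $B$ and adapted fields $u,h$ such that, almost surely, $u$ is continuous, $h\in C^{1,2}([0,\infty)\times E)$, $\ell>0$, $h>0$, and \eqref{eq:iter} holds. It is \emph{proper} if for each $T$ there is a constant $C_T$ with $\E z(T,\cdot)\le C_Th^0$ on $E$.
\end{definition}

Properness takes the place of a boundary condition. Every solution gives a performance guarantee. Fix a path of the iteration and play its policies in reverse order, $u^\tau_t=u_{\tau-t}(Y_t)$, as in \citet{FSW}. Then $\Xi_th^{\tau-t}(Y_t)+\int_0^t\Xi_s\ell_s^{-\theta}ds$ is a nonnegative local martingale, and therefore
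\begin{equation}\label{eq:cert}
h^*(y)\le J(y;u^\tau)\le h^\tau(y).
\end{equation}
So convergence of $h^\tau$ to $h^*$ makes the strategies $u^\tau$ asymptotically optimal. We neither need nor prove equality on the right.

We also use truncated schemes. For $m\ge2$, let $\chi$ be smooth and $[0,1]$-valued, equal to $1$ on $E_{m-1}$, with compact support in $E_m$. The $m$-th scheme, again started from $(u_0,h^0)$, is
\begin{equation}\label{eq:trunc}
\begin{gathered}
u_\tau=u_0+\chi q_\tau,\qquad dq_\tau=F(u_\tau;h^\tau)d\tau+dN_\tau,\qquad q_0=0,\\
\partial_\tau h^\tau=\bH(u_\tau;h^\tau)\ \text{ in }E_m,\qquad h^\tau=h^0\ \text{ on }\partial E_m .
\end{gathered}
\end{equation}
The next lemma applies to \eqref{eq:trunc}, and to \eqref{eq:iter} with $\chi\equiv1$. It involves the nonnegative quantity
\[
\cB(u,\bar u)=\tfrac\gamma2h\,(\pi-\bar\pi)^\top\Sigma(\pi-\bar\pi)+\theta^{-1}\big(\bar\ell^{-\theta}-\ell^{-\theta}\big)+\ell^{-\gamma}(\bar\ell-\ell).
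\]

\begin{lemma}\label{lem:id}
Fix $y$ and an action $\bar u=u_0(y)+\chi(y)\bar q$ with $\bar\ell>0$. Put $D_\tau=\frac\chi2|q_\tau-\bar q|^2$. Then
\begin{equation}\label{eq:id}
d(h^\tau+\theta D_\tau)=\big[\bH(\bar u;h^\tau)-\theta\cB(u_\tau,\bar u)+\theta(n+1)\chi\lambda\big]d\tau+\theta(u_\tau-\bar u)^\top dN_\tau .
\end{equation}
Let $\varsigma$ be a stopping time up to which $u$, $1/\ell$ and the $C^2$ norm of $h$ are bounded by a constant on some domain. On that domain, $\bar z(\tau,y)=\E z(\tau\wedge\varsigma,y)$ satisfies
\begin{equation}\label{eq:sub}
\partial_\tau\bar z-\cL^{\bar u}\bar z\le h^0+\theta D_0+\tau\bar\ell^{-\theta}+\theta(n+1)\Lambda(\tau).
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula gives
\[
dD_\tau=(u_\tau-\bar u)^\top(F\,d\tau+dN_\tau)+(n+1)\chi\lambda\,d\tau .
\]
Direct expansion gives $\theta(u-\bar u)^\top F(u;h)=\bH(\bar u;h)-\bH(u;h)-\theta\cB(u,\bar u)$. Adding $\partial_\tau h=\bH(u;h)$ proves \eqref{eq:id}. For \eqref{eq:sub}, integrate up to $\tau\wedge\varsigma$, take expectations and drop the nonnegative terms. Then use $\partial_\tau\bar z=\E[h^\tau;\tau<\varsigma]\le\E h^{\tau\wedge\varsigma}$.
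\end{proof}

\section{Global Existence}\label{sec:exist}

We write $C^{1/4,1/2}$ and $C^{5/4,5/2}$ for the usual parabolic H\"older spaces in $(\tau,y)$.

\begin{theorem}\label{thm:exist}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item Each scheme \eqref{eq:trunc} has a unique global solution with $\ell>0$, $u\in C^{1/4,1/2}$ and $h\in C^{5/4,5/2}$ on every $[0,T]\times\overline E_m$. It is adapted to $B$.
\item As $m\to\infty$, the laws of $(B,u,h)$ are tight for locally uniform convergence of $B$, $u$, $h$, $\partial_\tau h$, $\nabla h$ and $D^2h$. Every limit is a proper solution of \eqref{eq:iter}.
\item If $\lambda\equiv0$, there is a deterministic proper solution with $\partial_\tau h^\tau\le0$.
\end{enumerate}
\end{theorem}

\subsection{An Interior Gradient Estimate}

Let $U\subset\R^k$ be a ball and $\cA=\frac12\mathrm{Tr}(AD^2)+\tilde b^\top\nabla$. The coefficients are smooth on $\overline U$ and independent of $\tau$, and $A$ is positive definite. Put $p=k+3$. Let $U_\varrho(y)$ denote the ball of radius $\varrho$ about $y$, and set
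\[
Q_\varrho=(\tau-\varrho^2,\tau]\times U_\varrho(y),\qquad Q_\varrho^-=(\tau-\varrho^2/2,\tau-\varrho^2/4)\times U_{\varrho/4}(y).
\]
We use two standard estimates \citep[Chapter VII]{Lie}. They hold for $\varrho\le1$, $U_\varrho(y)\subset U$, $f\in W^{1,2}_p(Q_\varrho)$ and $0\le\xi\in L^p(U)$. If $|f_\tau-\cA f|\le\kappa_0+\xi$ for a constant $\kappa_0$, then
\begin{equation}\label{eq:grad}
|\nabla f(\tau,y)|\le C\Big(\varrho^{-1}\osc_{Q_\varrho}f+\varrho\kappa_0+\varrho^{1-k/p}\|\xi\|_p\Big).
\end{equation}
If $f\ge0$ and $f_\tau-\cA f\ge-\xi$, the Krylov--Safonov weak Harnack inequality gives, for some $p_0>0$,
\begin{equation}\label{eq:wh}
\Big(\frac1{|Q^-_\varrho|}\int_{Q^-_\varrho}f^{p_0}\Big)^{1/p_0}\le C\Big(\inf_{Q_{\varrho/4}}f+\varrho^{2-k/p}\|\xi\|_p\Big).
\end{equation}

\begin{proposition}\label{prop:int}
Let $z\in C^{1,2}([0,T]\times\overline U)$ with $z(0,\cdot)=0$ and $z_\tau\ge0$. Let $M(\tau,y)\ge0$ be continuous and nondecreasing in $\tau$, and let $\xi=\xi(y)\ge0$. Suppose that $K\ge1$, $\sup z+\|\xi\|_p\le K$, and that for almost every $y$ and all $\tau$,
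\begin{gather}
-K\big(|\nabla z|^2+M\big)-\xi\ \le\ z_\tau-\cA z\ \le\ -M/K+\xi,\label{eq:a}\\
M(\tau,y)\le K\Big(1+\max_{s\le\tau}|\nabla z(s,y)|^2\Big).\label{eq:b}
\end{gather}
Then $|\nabla z(\tau,y_0)|\le C$ for all $\tau\le T$ and $y_0\in U$. The constant depends only on $K$, $\cA$, $U$ and a lower bound for $\mathrm{dist}(y_0,\partial U)$.
\end{proposition}

\begin{proof}
Extend $z$ and $M$ by zero to $\tau<0$. Then $z$ is locally in $W^{1,2}_p$, and the hypotheses still hold.

\emph{Step 1: small oscillation bounds the gradient.} We claim that there are $\delta,\varrho_*\in(0,1)$ with the following property. Let $\varrho\le\varrho_*$, $U_\varrho(y_1)\subset U$ and $T_1\le T$. If $z$ has oscillation at most $\delta$ on $[\tau-\varrho^2,\tau]\times U_\varrho(y_1)$ for every $\tau\le T_1$, then
\begin{equation}\label{eq:epsreg}
|\nabla z|\le4/\varrho\quad\text{on }(-\infty,T_1]\times U_{\varrho/2}(y_1).
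\end{equation}

Let $(\tau_2,y_2)$ maximize $(\varrho-|y-y_1|)|\nabla z|$ over $\tau\le T_1$ and $|y-y_1|\le\varrho$. Put $G=|\nabla z(\tau_2,y_2)|$, and suppose that the maximum exceeds $2$. Then $G>2/\varrho$, and $|\nabla z|\le2G$ on $U_{1/G}(y_2)$ at all times up to $T_1$. By \eqref{eq:a} and \eqref{eq:b}, $|z_\tau-\cA z|\le CG^2+\xi$ there. Apply \eqref{eq:grad} at $(\tau_2,y_2)$ with radius $\eta_0/G$, where $\eta_0\le1$. This gives
\[
G\le C_1\big(\delta G/\eta_0+\eta_0G+1\big),\qquad C_1>1 .
\]
With $\eta_0=1/(4C_1)$ and $\delta=\eta_0^2$ we get $G\le2C_1$. This is impossible if $\varrho\le\varrho_*:=1/C_1$. So the maximum is at most $2$, which proves the claim.

\emph{Step 2: the memory has a bounded potential.} Let $P\ge0$ solve $-\cA P=M(T,\cdot)$ in $U$, with $P=0$ on $\partial U$. Since $z_\tau\ge0$, the right inequality in \eqref{eq:a} gives
\[
\cA\big(P+Kz(T,\cdot)\big)\ge-K\xi .
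\]
The Aleksandrov maximum principle yields $P\le C$. Choose $\kappa_1$ with $\frac12\kappa_1A\succeq KI$, and put
\[
\Phi(z)=(1-e^{-\kappa_1z})/\kappa_1,\qquad \psi=\Phi(z)+KP .
\]
The left inequality in \eqref{eq:a} gives $(\partial_\tau-\cA)\Phi(z)\ge-KM-\xi$. As $M\le M(T,\cdot)$, we conclude that each of the bounded functions $-z$, $\psi$ and $P$ satisfies $f_\tau-\cA f\ge-\xi$.

\emph{Step 3: one scale works for all times.} Fix $\eta\in(0,1)$ and an integer $L\ge C_2/\eta$, where $C_2\ge1$ is a bound for $\osc z+\osc\psi$. Let $\varrho_j=4^{-j}\varrho_0$. Here $\varrho_0\le\varrho_*$ is so small that $U_{\varrho_0}(y_0)\subset U$ and $\varrho_0^{2-k/p}K\le\eta$.

The numbers $P_j=\inf_{U_{\varrho_j}(y_0)}P$ are nondecreasing and bounded. Hence there is $j_0\le CL/\eta$ with
\[
P_{j_0+2L}-P_{j_0}\le\eta .
\]
Let $y_1$ minimize $P$ on the closure of $U_{\varrho_{j_0+2L}}(y_0)$, and put $\varrho=\varrho_{j_0+L}$. Neither depends on $\tau$, and $|y_1-y_0|\le4^{-L}\varrho$. We claim that
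\begin{equation}\label{eq:flat}
\sup_{U_\varrho(y_0)}z(\tau,\cdot)\le z(\tau-\varrho^2,y_1)+C_3\eta\qquad\text{for every }\tau\le T,
\end{equation}
with $C_3$ independent of $\eta$ and $L$.

Fix $\tau$. For the cylinders with top center $(\tau,y_0)$, put $z_j=\sup_{Q_{\varrho_j}}z$ and $\psi_j=\inf_{Q_{\varrho_j}}\psi$. Both sequences are monotone. By the choice of $L$, some $j\in[j_0,j_0+L)$ satisfies
\[
(z_j-z_{j+1})+(\psi_{j+1}-\psi_j)\le\eta .
\]
The three functions $z_j-z$, $\psi-\psi_j$ and $P-P_j$ are nonnegative on $Q_{\varrho_j}$. Each has infimum at most $\eta$ on $Q_{\varrho_{j+1}}$. By \eqref{eq:wh} and Chebyshev's inequality, each exceeds $C\eta$ on at most a quarter of $Q^-_{\varrho_j}$. At a point where none does, $\Phi(z)=\psi-KP$ gives
\[
\Phi(z_j)\le\psi_j-KP_j+C\eta .
\]
On the other hand, $P(y_1)\le P_j+\eta$, and $(\tau-\varrho^2,y_1)$ lies in the closure of $Q_{\varrho_j}$. Therefore
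\[
\Phi\big(z(\tau-\varrho^2,y_1)\big)\ge\psi_j-KP_j-K\eta\ge\Phi(z_j)-C\eta .
\]
Since $\Phi'\ge e^{-\kappa_1K}$ on $[0,K]$ and $\varrho\le\varrho_j$, this proves \eqref{eq:flat}.

\emph{Step 4: induction on the level.} Put $\eps=\delta/3$ and $i_*=\lceil K/\eps\rceil$. In Step 3, choose $\eta$ with $C_3\eta\le\eps$. Then choose $L\ge C_2/\eta$ with $4^{-L}<\frac12(\eps/4)^{i_*}$. Define
\[
f(\tau)=z(\tau,y_1),\qquad r_i=\tfrac\varrho2(\eps/4)^i,\qquad t_0=0,\qquad t_i=\sup\{\tau\le T:f(\tau)\le i\eps\}\quad(i\ge1).
\]
Then $t_{i_*}=T$ and $f(t_{i+1})-f(t_i)\le\eps$. We prove by induction that
\begin{equation}\label{eq:ind}
z(\tau,y)\ge f(\tau)-\eps\qquad\text{for }\tau\le t_i,\ y\in U_{r_i}(y_1).
\end{equation}

This is clear for $i=0$. Suppose that it holds for $i$. Since $z$ is nondecreasing in $\tau$, we have $z\ge f-2\eps$ on $U_{r_i}(y_1)$ up to time $t_{i+1}$. Together with \eqref{eq:flat}, this gives, for every $\tau\le t_{i+1}$,
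\[
f(\tau-\varrho^2)-2\eps\le z\le f(\tau-\varrho^2)+\eps\quad\text{on }[\tau-r_i^2,\tau]\times U_{r_i}(y_1).
\]
The oscillation is at most $\delta$. By \eqref{eq:epsreg}, $|\nabla z|\le4/r_i$ on $U_{r_i/2}(y_1)$ up to time $t_{i+1}$. As $4r_{i+1}/r_i=\eps$, we obtain \eqref{eq:ind} for $i+1$.

The last step bounds $|\nabla z|$ by $4/r_{i_*-1}$ on $U_{r_{i_*}}(y_1)$ up to time $T$. This ball contains $y_0$ by the choice of $L$. Finally, $\varrho$ is bounded below because $j_0\le CL/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}

Fix $\alpha<\frac12$ with $\alpha>\max\{\frac14,\frac1{1+\gamma}\}$, which is possible because $\gamma>1$. The paths of $N$ are locally $\alpha$-H\"older. We work with the $m$-th scheme and a fixed $T$.

\emph{Step 1: local solutions.} Fix a path of $N$. Given $q-N\in C^{1/4,1/2}$ with $\ell$ bounded away from zero, solve the linear equation in \eqref{eq:trunc}. The corner compatibility condition holds because $\bH(u_0;h^0)=0$ and $\chi$ vanishes near $\partial E_m$. By Schauder theory, $h\in C^{5/4,5/2}$ depends on $q$ in a locally Lipschitz way. On an interval of length $\epsilon$, integration in $\tau$ has norm $O(\epsilon^{3/4})$ on $C^{1/4,1/2}$. So $q-N\mapsto\int_0^\cdot F(u;h)ds$ is a contraction on a short interval. This gives a unique maximal solution on $[0,\tau_\infty)$, which is adapted by uniqueness.

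If $u$ and $1/\ell$ stay bounded, the $W^{1,2}_s$ estimates for large $s$ bound $h$ and $\nabla h$ in $C^{1/4,1/2}$. Gronwall's inequality in the equation for $q-N$ then bounds $u$ in $C^{1/4,1/2}$, and Schauder estimates bound $h$ in $C^{5/4,5/2}$. Thus $\tau_\infty$ can be finite only if $u$ or $1/\ell$ is unbounded on the support of $\chi$. The same argument has an interior version.

Since $\bH(u;h^*)\ge0$ for all $u$ and $h^*\le h^0$, the maximum principle gives $h^\tau\ge h^*$.

\emph{Step 2: an expected bound independent of $m$.} Put $c_0=\theta(n+1)\sup\ell_0^\theta$, or $c_0=0$ if $\lambda\equiv0$. Use \eqref{eq:sub} with $\bar q=0$. For $\tau\le T$, the function $(\tau+c_0\Lambda(T))h^0$ is a supersolution, and it dominates $\bar z$ on the parabolic boundary. By comparison and monotone convergence along $\varsigma\uparrow\tau_\infty$,
\begin{equation}\label{eq:Ez}
\E z(T\wedge\tau_\infty,y)\le\big(T+c_0\Lambda(T)\big)h^0(y).
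\end{equation}

\emph{Step 3: the equation for $z$.} Fix a ball $U$ with closure in $E_m$. All times in Steps 3 and 4 are less than $T\wedge\tau_\infty$. Define
\[
M(\tau,y)=\int_0^\tau h^s|\pi_s-\pi_0|^2ds,\qquad I(\tau,y)=\int_0^\tau(u_s-u_0)^\top dN_s .
\]
Integrating \eqref{eq:id} with $\bar q=0$ gives
\begin{equation}\label{eq:z}
z_\tau-\cL^{u_0}z=h^0+\tau\ell_0^{-\theta}+\theta(n+1)\chi\Lambda+\theta I-\tfrac\theta2\chi|q|^2-\theta\int_0^\tau\cB(u_s,u_0)ds .
\end{equation}
We take the jointly continuous version of $I$ defined by this identity. On $U$ we have $\int_0^\tau\cB\,ds\ge2c_1M$ for a constant $c_1>0$.

Write $q=(q^\pi,q^\ell)$ and $\|N\|=\sup_{[0,T]}|N|$. While $q^\ell\ge0$, its drift is at most $\ell_0^{-\gamma}$. Hence
\begin{equation}\label{eq:ellup}
q^\ell\le T\ell_0^{-\gamma}+2\|N\|,\qquad |\ell-\ell_0|\le C(1+\|N\|).
\end{equation}
The quadratic variation of $I$ therefore satisfies
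\[
\langle I\rangle\le2\lambda_*M/\min_{\overline U}h^*+C(1+\|N\|^2).
\]
Choose a deterministic $\eps_0>0$ with $2\eps_0\lambda_*\le c_1\min_{\overline U}h^*$, and put $\xi_0(y)=\sup_\tau\big(|I|-\eps_0\langle I\rangle\big)$. The exponential martingale inequality gives $\mathbb P(\xi_0(y)>x)\le2e^{-2\eps_0x}$. Thus $\E\|\xi_0\|_{L^p(U)}^p$ is bounded independently of $m$, and
\begin{equation}\label{eq:I}
|I|\le\xi_0+c_1M+C(1+\|N\|^2).
\end{equation}
In view of \eqref{eq:Ez}, the random variable
\[
\Gamma=\|N\|_{C^\alpha[0,T]}+\|z(T\wedge\tau_\infty,\cdot)\|_{L^1(U)}+\|\xi_0\|_{L^p(U)}
\]
is finite, and bounded in probability uniformly in $m$. From now on, constants may depend on $\Gamma$ in a nondecreasing way. We shrink $U$ finitely many times without changing notation.

By \eqref{eq:z}, \eqref{eq:I} and $z_\tau\ge0$, we have $\cL^{u_0}z\ge-C-\theta\xi_0$ at each time. The local maximum principle \citep[Theorem 9.20]{GT} bounds the supremum of a nonnegative subsolution on a smaller ball by its $L^1$ norm and the $L^k$ norm of the source. Hence $z\le C$.

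The two components of $q$ are
\begin{align*}
q^\ell&=\int_0^\tau\ell_s^{-\gamma}ds-z+N^\ell,\\
q^\pi&=\Upsilon\nabla z+(\mu-\gamma\Sigma\pi_0)z-\gamma\Sigma\int_0^\tau h^s(\pi_s-\pi_0)ds+N^\pi .
\end{align*}
The first identity and \eqref{eq:ellup} give $|q^\ell|+\int_0^\tau\ell_s^{-\gamma}ds\le C$, and so $\int_0^\tau\cB\,ds\le C(1+M)$. In the second, apply the Cauchy--Schwarz inequality and, separately, Gronwall's inequality for the measure $h^sds$. This measure has mass $z\le C$, and we obtain
\begin{equation}\label{eq:q}
|q^\pi|^2\le C\big(1+|\nabla z|^2+M\big),\qquad |q^\pi_\tau(y)|\le C\Big(1+\max_{s\le\tau}|\nabla z(s,y)|\Big).
\end{equation}

Let $\cA$ be $\cL^{u_0}$ without its zero-order term, and let $\xi=C+\theta\xi_0$. Then \eqref{eq:z}, \eqref{eq:I} and the first bound in \eqref{eq:q} give \eqref{eq:a}. The second bound in \eqref{eq:q} gives \eqref{eq:b}. Proposition \ref{prop:int}, whose constant does not depend on the time interval, yields $|\nabla z|\le C$. Therefore $|u|\le C$.

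\emph{Step 4: bounds on $h$ and $1/\ell$.} We first show that
\begin{equation}\label{eq:elllow}
\ell_\tau(y)^{-\gamma}\le C(1+H),\qquad H=\max_{s\le\tau}h^s(y).
\end{equation}
Let $x=\ell_\tau(y)$. We may assume that $2x\le\ell_0(y)$ and $(2x)^{-\gamma}\ge2H$, since otherwise \eqref{eq:elllow} is immediate. Let $\tau-t$ be the last time before $\tau$ at which $\ell=2x$. On $[\tau-t,\tau]$ the drift of $q^\ell$ is at least $\frac12(2x)^{-\gamma}$, while $\ell$ falls by $x$. Since $\chi\le1$,
\[
x\le\Gamma t^\alpha-\tfrac12(2x)^{-\gamma}t\le Cx^{\gamma\alpha/(1-\alpha)} .
\]
The exponent exceeds one, so $x\ge1/C$. This proves \eqref{eq:elllow}.

Now $h$ solves a linear equation with bounded coefficients and source $\ell^{-\theta}$, also across $\tau=0$. Fix $T'<T\wedge\tau_\infty$. Let $H(\varrho)$ be the supremum of $h$ up to time $T'$ on the ball of radius $\varrho$ concentric with $U$. Apply the parabolic local maximum principle \citep[Chapter VII]{Lie} on cylinders of radius $\varrho'-\varrho$. The $L^1$ norm of $h$ is controlled by $z$, so \eqref{eq:elllow} and $\theta<\gamma$ give
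\[
H(\varrho)\le C(\varrho'-\varrho)^{-k-2}+C\big(1+H(\varrho')\big)^{\theta/\gamma}\le\tfrac12H(\varrho')+C(\varrho'-\varrho)^{-k-2}.
\]
Iterate over radii with increments in geometric progression of ratio close to one. This bounds $h$ on a smaller ball, independently of $T'$. By \eqref{eq:elllow}, $1/\ell$ is bounded there too.

\emph{Step 5: conclusion.} Cover the support of $\chi$ by finitely many of the final balls. Steps 1, 3 and 4 show that $\tau_\infty=\infty$ almost surely, which proves (i).

On a fixed compact set, $\chi=1$ for large $m$. The same steps bound $1/\ell$ and the local H\"older norms of $u$ and $h$ in probability, uniformly in $m$. This gives tightness. The equations pass to the limit by the Skorokhod representation. Independence of the future increments of $B$ from the past of $(B,u,h)$ is preserved under convergence in law, so $B$ is a Brownian motion for the filtration generated by the limit. Fatou's lemma and \eqref{eq:Ez} show that the limit is proper. This proves (ii).

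If $\lambda\equiv0$, the truncated solutions are deterministic. The quotient $w_\epsilon=(h^{\tau+\epsilon}-h^\tau)/\epsilon$ vanishes on $\partial E_m$, and
\[
(\partial_\tau-\cL^{u_{\tau+\epsilon}})w_\epsilon=\frac{\bH(u_{\tau+\epsilon};h^\tau)-\bH(u_\tau;h^\tau)}{\epsilon}\longrightarrow-\theta\chi|F|^2
\]
uniformly on $[0,T]\times\overline E_m$. At $\tau=0$ it tends uniformly to $\bH(u_0;h^0)=0$. The maximum principle gives $\partial_\tau h\le0$, and this persists along a convergent subsequence. This proves (iii). \qed

\section{Convergence Analysis}\label{sec:conv}

In this section $(u,h)$ is any proper solution of \eqref{eq:iter}. By \eqref{eq:cert}, the gap $g^\tau=h^\tau-h^*$ is nonnegative. For a compact set $\cK\subset E$ put
\[
\cE_\cK(\tau)=\E\int_\cK\Big(g^\tau(y)+|u_\tau(y)-u^*(y)|^2\Big)dy .
\]
We first compare the iteration with an arbitrary strategy.

\begin{proposition}\label{prop:regret}
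For every admissible $\bar u$, with associated process $\bar\Xi$, and all $T$ and $y$,
\begin{equation}\label{eq:regret}
\E\int_0^Th^\tau(y)d\tau\le\E_y\int_0^T\bar\Xi_t\Big[(T-t)\bar\ell_t^{-\theta}+h^0(Y_t)+\frac\theta2|\bar u_t-u_0(Y_t)|^2+\theta(n+1)\Lambda(T)\Big]dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar u^\eps$ be the mixture of $\bar u$ and $u_0$. Choose bounded stopping times $T_j\uparrow\infty$ up to which $Y$ stays in $\overline E_j$, and $\Xi^\eps$ and $\int_0^\cdot|\bar\pi^\eps|^2dt$ stay bounded. Take $\varsigma$ and $\bar z$ as in Lemma \ref{lem:id}, for the domain $E_{j+1}$. The function $\bar z$ is Lipschitz in $\tau$ and $C^2$ in $y$.

Apply It\^o's formula to $\Xi^\eps_t\bar z(T-t,Y_t)$ up to $T\wedge T_j$, and use \eqref{eq:sub} with the action $\bar u^\eps_t$. By \eqref{eq:mix}, the running terms are at most $(1-\eps)^{-\theta}$ times the right side of \eqref{eq:regret}. Since $\bar z(0,\cdot)=0$ and $\bar z\le C_Th^0$, the terminal term is at most
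\[
C_T\,\eps^{-\theta}\,\E\big[\Xi^0_{T_j}h^0(Y_{T_j})\big].
\]
Let $\varsigma\uparrow\infty$, then $j\to\infty$ using \eqref{eq:tv}, and finally $\eps\to0$.
\end{proof}

The next lemma shows that the gap controls the policy.

\begin{lemma}\label{lem:policy}
Let $\cK$ lie in the interior of a compact set $\cK'\subset E$. For all small $\rho>0$,
\begin{equation}\label{eq:policy}
\cE_\cK(\tau)\le Ce^{-\rho\tau}+C\int_0^\tau e^{-\rho(\tau-s)}\Big(\E\int_{\cK'}g^s\,dy+\omega(s)\Big)ds .
\end{equation}
Here $\omega$ is a bounded deterministic function. It tends to zero if $\lambda$ does, and it decays exponentially if $\lambda$ does.
\end{lemma}

\begin{proof}
Let $L$ bound $\ell_0$ and $\ell^*$ on $\cK'$, so that $h^\tau\ge h^*\ge L^{-\gamma}$ there. While $\ell\ge2L$, its drift is at most $-c_2:=(2L)^{-\gamma}-L^{-\gamma}<0$. Hence
\[
\ell_\tau\le2L+\zeta_\tau,\qquad \zeta_\tau=\max_{0\le t\le\tau}\big(N^\ell_\tau-N^\ell_{\tau-t}-c_2t\big).
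\]
The process $t\mapsto N^\ell_\tau-N^\ell_{\tau-t}$ is a Gaussian martingale with variance at most $2\lambda_*t$. Use Doob's inequality for $t\le t_0$ and the exponential martingale inequality for $t\ge t_0$. For every $t_0\le\tau$ this gives
\[
\E\zeta_\tau^2\le8\int_{\tau-t_0}^\tau\lambda(s)ds+Ce^{-ct_0}.
\]
So $\omega(\tau)=\lambda(\tau)+\E\zeta_\tau^2$ has the stated properties. For the exponential decay, take $t_0=\tau/2$.

Put $D=\frac12|u-u^*|^2$. If $\ell\le3L$, uniform convexity gives $\cB(u,u^*)\ge\rho D$ for small $\rho$. If $\ell>3L$, then $|\ell-\ell^*|\le3\zeta$. In both cases $\cB(u,u^*)\ge\rho D-C\zeta^2$. Since $\bH(u^*;h)=\cL^{u^*}g$, identity \eqref{eq:id} yields
\begin{equation}\label{eq:lyap}
d\big(e^{\rho\tau}(g+\theta D)\big)\le e^{\rho\tau}\big[(\cL^{u^*}+\rho)g+C(\lambda+\zeta^2)\big]d\tau+\theta e^{\rho\tau}(u-u^*)^\top dN .
\end{equation}
Integrate against a smooth $\phi\ge0$ that equals one on $\cK$ and is supported in $\cK'$. Integration by parts and $g\ge0$ give $\int\phi\,(\cL^{u^*}+\rho)g\,dy\le C\int_{\cK'}g\,dy$. Localization and Fatou's lemma give \eqref{eq:policy}.
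\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item If $\lambda(\tau)\to0$, then for every proper solution, every $y\in E$ and every compact $\cK\subset E$,
\[
\frac1T\int_0^T\E\big|h^\tau(y)-h^*(y)\big|\,d\tau\to0,\qquad \frac1T\int_0^T\cE_\cK(\tau)\,d\tau\to0\qquad(T\to\infty).
\]
\item If $\lambda\equiv0$, the solution in Theorem \ref{thm:exist}(iii) satisfies $h^\tau\downarrow h^*$ locally uniformly, and $u_\tau\to u^*$ in $L^2_{\rm loc}(E)$. Moreover, the stationary feedback $u_\tau$ satisfies $h^*\le J(\cdot\,;u_\tau)\le h^\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $y$, $\eps$ and a large $j$. Let $T_j$ be the minimum of $j$ and the exit time from $E_j$. Let $\bar u$ follow the mixture $(u^*)^\eps$ until $T_j$, and $u_0$ afterwards. Its wealth is at least $\eps X^0$ at all times. Thus $\bar\Xi\le\eps^{-\theta}\Xi^0$, and
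\[
J(y;\bar u)\le(1-\eps)^{-\theta}h^*(y)+\eps^{-\theta}\E\int_{T_j}^\infty\Xi^0_t\ell_0^{-\theta}dt .
\]
Divide \eqref{eq:regret} by $T$ and consider its four terms.
\begin{itemize}
\item The first is at most $J(y;\bar u)$.
\item The second tends to zero, because $\E[\Xi^0_th^0(Y_t)]\to0$ by \eqref{eq:tv}.
\item The third is $O(1/T)$, because $\bar u-u_0(Y)$ is bounded before $T_j$ and zero afterwards.
\item The fourth is at most $\eps^{-\theta}c_0h^0(y)\Lambda(T)/T$, which tends to zero.
\end{itemize}
Let $T\to\infty$, then $j\to\infty$, then $\eps\to0$. We obtain $\limsup_T\E z(T,y)/T\le h^*(y)$. As $g\ge0$, the first limit follows.

Taking $\bar u=u_0$ in \eqref{eq:regret} gives $\E z(T,\cdot)\le CTh^0$ with $C$ independent of $T$. So the first limit may be integrated over $\cK'$, by dominated convergence. Averaging \eqref{eq:policy} over $[0,T]$ gives the second.

(ii) Monotonicity and (i) give $h^\tau\downarrow h^*$ pointwise, and Dini's theorem makes this locally uniform. Lemma \ref{lem:policy} then gives convergence of the policies. Finally, $\bH(u_\tau;h^\tau)=\partial_\tau h^\tau\le0$. Under the feedback $u_\tau$, the process $\Xi_th^\tau(Y_t)+\int_0^t\Xi_s\ell_s^{-\theta}ds$ is therefore a nonnegative supermartingale, which proves the last claim.
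\end{proof}

For rates, let $\Xi^*$ belong to $u^*$, and define
\[
\cG(y)=\E_y\int_0^\infty\Xi^*_t\,dt,\qquad
\cR(y)=\E_y\int_0^\infty\Xi^*_t\Big(h^0-h^*+\frac\theta2|u_0-u^*|^2\Big)(Y_t)\,dt .
\]

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold. Every proper solution has the following properties.
\begin{enumerate}[(i)]
\item For all $T$ and $y$, with the convention $0\cdot\infty=0$,
\begin{equation}\label{eq:rate}
\int_0^T\E\big[h^\tau(y)-h^*(y)\big]d\tau\le\cR(y)+\theta(n+1)\,\cG(y)\int_0^T\lambda(\tau)d\tau .
\end{equation}
\item If $\cR$ and $\cG$ are locally bounded, $\lambda\to0$ and $\int_0^\infty\lambda\,d\tau<\infty$, then $\cE_\cK(\tau)\to0$ for every compact $\cK$.
\item Suppose that, for some $c>0$,
\[
\Sigma\succeq cI,\qquad c\le h^*\le h^0\le1/c,\qquad |u_0-u^*|\le1/c,\qquad \lambda(\tau)\le e^{-c\tau}/c .
\]
Then there is $\rho>0$ such that $\sup_y\int_0^\infty e^{\rho\tau}\E g^\tau(y)d\tau<\infty$, and $\cE_\cK(\tau)\le C_\cK e^{-\rho\tau}$ for every compact $\cK$.
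\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\bar u=u^*$ in \eqref{eq:regret}. By Lemma \ref{lem:value} and the Markov property,
\[
\E\int_0^T(T-t)\,\Xi^*_t(\ell^*)^{-\theta}dt=\int_0^T\Big(h^*(y)-\E\big[\Xi^*_th^*(Y_t)\big]\Big)dt .
\]
Substitution gives \eqref{eq:rate}.

(ii) By (i), the function $s\mapsto\E\int_{\cK'}g^sdy$ is integrable on $[0,\infty)$. So the right side of \eqref{eq:policy} tends to zero.

(iii) The constants in \eqref{eq:lyap} are now uniform on $E$, and $\rho_0:=\inf\ell^*>0$. Choose $\rho<\rho_0$ so small that \eqref{eq:lyap} holds and $\int_0^\infty e^{\rho\tau}\omega\,d\tau<\infty$. Take $\varsigma$ as in Lemma \ref{lem:id} for $E_{j+1}$, and put
\[
w(y)=\E\int_0^{T\wedge\varsigma}e^{\rho\tau}g^\tau(y)d\tau .
\]
Then \eqref{eq:lyap} gives $-(\cL^{u^*}+\rho)w\le C$ on $E_{j+1}$, with $C$ independent of $T$, $\varsigma$ and $j$. Properness gives $w\le C'_T$. With $T_j$ as in the proof of Theorem \ref{thm:conv}, It\^o's formula yields
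\[
w(y)\le C\,\E\int_0^\infty e^{\rho t}\Xi^*_t\,dt+C'_T\,\E\big[e^{\rho T_j}\Xi^*_{T_j}\big].
\]
Since $\cL^{u^*}h^*=-\ell^*h^*$, the process $e^{\rho_0t}\Xi^*_th^*(Y_t)$ is a nonnegative supermartingale. Hence the first term is bounded uniformly in $y$. Also, for every $t$,
\[
\E\big[e^{\rho T_j}\Xi^*_{T_j}\big]\le e^{\rho t}\,\E\,\Xi^*_{T_j}+Ce^{-(\rho_0-\rho)t}.
\]
Here $\E\,\Xi^*_{T_j}\to0$, by \eqref{eq:tv} applied to $u^*$ and $h^*\ge c$. Let $\varsigma\uparrow\infty$, then $j\to\infty$, $t\to\infty$ and $T\to\infty$. This proves the first bound, and \eqref{eq:policy} gives the second.
\end{proof}

\begin{remark}
At a constant temperature, if $\cR$ and $\cG$ are finite, \eqref{eq:rate} bounds the long-run average gap by $\theta(n+1)\cG(y)\lambda$. The cost of exploration is thus at most linear in $\lambda$. The corresponding bound in \citet{FSW}, under their small-gain condition, is of order $\sqrt\lambda$. No factor depending on $k$ or on the ellipticity of $A$ appears explicitly in \eqref{eq:rate}.
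\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The Simulated Markets}

Both experiments in \citet[Section 4.2]{FSW} use $\gamma=2$, a constant initial policy and an exponentially decaying temperature. Their Heston parameters satisfy the Feller condition, and their two-factor model is Gaussian. So only the finiteness of $h^0$ needs to be checked. Since $\ell_0$ is constant, it suffices that $\E\,\Xi^0_t$ decay exponentially.

In the Heston experiment, $(\pi_0,\ell_0)=(0.4,0.01)$ and
\[
\cL^{u_0}1=-(0.023+0.504\,y).
\]
Hence $\E\,\Xi^0_t\le e^{-0.023t}$.

In the two-factor experiment, $(\pi_0,\ell_0)=(0.5,0.05)$ and
\[
\cL^{u_0}1=-(0.02+0.1y_1+y_2).
\]
The rest of $\cL^{u_0}$ generates two independent Ornstein--Uhlenbeck processes. Their speeds are $0.3$ and $0.2$, their volatilities are $0.08$ and $0.01$, and their means are $0.35+0.0064/0.3$ and $0.0415$. The Gaussian Laplace transform shows that $\E\,\Xi^0_t$ decays at the exponential rate
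\[
0.02+0.1\Big(0.35+\frac{0.0064}{0.3}\Big)+0.0415-\frac12\Big[\Big(\frac{0.008}{0.3}\Big)^2+\Big(\frac{0.01}{0.2}\Big)^2\Big]>0.09 .
\]
Theorems \ref{thm:exist} and \ref{thm:conv} therefore apply to both markets on their full state spaces.

\subsection{A Lower Bound in the Heston Model}

The uniform bounds in Theorem \ref{thm:rate}(iii) cannot simply be dropped. Let $E=(0,\infty)$, let $r$ be constant, and let
\[
\mu=\mu_0y,\qquad \Sigma=y,\qquad b=\kappa(\vartheta-y),\qquad A=\nu^2y,\qquad \Upsilon=0,
\]
with positive parameters $\mu_0,\kappa,\vartheta,\nu$ such that $\alpha_0:=2\kappa\vartheta/\nu^2\ge1$. Here $\pi^*=\mu_0/\gamma$.

\begin{proposition}\label{prop:heston}
Let $\lambda\equiv0$. Let $u_0$ be constant, with $\pi_0\in[0,2\pi^*]$, $\pi_0\ne\pi^*$, $\ell_0>0$ and $\beta+\theta(r-\ell_0)>0$. For each $y_0>0$ there is $c>0$ such that the solution in Theorem \ref{thm:exist}(iii) satisfies
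\[
h^\tau(y_0)-h^*(y_0)\ge c\,\tau^{-1-\alpha_0}\qquad(\tau\ge1).
\]
\end{proposition}

\begin{proof}
We have $\cL^{u_0}1\le-\beta-\theta(r-\ell_0)<0$. So $h^0$ is bounded and $z\le C\tau$. The portfolio equation gives
\[
\pi_\tau-\pi^*=(\pi_0-\pi^*)e^{-\gamma yz}.
\]
Hence $|\pi_\tau(y)-\pi^*|\ge c$ for $y\le1/\tau$.

For a large constant $C$, the operator $\cL'=\cL-C(1+y)$ satisfies $\cL'\phi\le\cL^u\phi$ for all $u$ and all $\phi\ge0$. Since $\partial_\tau g=\cL^{u_\tau}g+\bH(u_\tau;h^*)\le0$, we get
\[
-\cL'g^\tau\ge\bH(u_\tau;h^*)\ge\tfrac{\theta\gamma}2\,y\,h^*(\pi_\tau-\pi^*)^2,\qquad -\cL'h^*\ge0 .
\]
Zero is an entrance boundary, so the increasing fundamental solution of $\cL'\psi=0$ has $\psi(0+)>0$. The second inequality then gives $h^*(y)\ge h^*(1)\psi(y)/\psi(1)\ge c$ on $(0,1]$. For the same reason, the Green function of $\cL'$ from $y_0$ is at least a constant times the speed density on $(0,1]$, and hence at least $c\,y^{\alpha_0-1}$. A nonnegative supersolution dominates the Green potential of its source. Therefore
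\[
g^\tau(y_0)\ge c\int_0^{1/\tau}y^{\alpha_0}dy=\frac{c}{1+\alpha_0}\,\tau^{-1-\alpha_0}. \qedhere
\]
\end{proof}

The slow convergence comes from states of low variance, where the portfolio is learned at a speed proportional to $y$. A computation on a grid bounded away from zero does not contain these states.

\end{document}
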